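# Importance Sampling at the Optimum: Stochastic Gradient Optimization of Arbitrary Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling examples in proportion to their gradient norms speeds up stochastic gradient methods. However, the optimal probabilities cost a pass over the data at every step, and their guarantees rest on gradient bounds over the whole parameter space. We remove both limitations. For any $n$ convex losses with an optimum of Euclidean norm at most $D$, our method uses $\tilde O(\epsilon^{-2}+n\epsilon^{-2/3})$ stochastic subgradients. Up to a negligible term, its excess loss is at most $\epsilon D$ times the *average* Lipschitz constant of the losses *within distance $\epsilon D$ of the optimum*. These constants are unknown to the method, and gradients elsewhere affect only logarithmic factors. The result extends to uniformly convex norms, with cost $\tilde O(\epsilon^{-q}+n\epsilon^{-q/(q+1)})$ in $\ell_q$, $q\ge2$, and we prove that this is optimal up to logarithms. A double adaptive variant gives the same guarantee for the best unknown diagonal preconditioner at cost $\tilde O(\epsilon^{-3}+n\epsilon^{-1})$.

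## 1 Introduction and Motivation

Stochastic gradient descent (SGD) can adapt to the data in two ways. Adaptive moment methods rescale its steps [2, 3], and adaptive probabilities methods change which examples it sees [4, 5, 6]. Gutierrez, Li, Challu and Dubrawski [1] combined the two in DASGrad. Their analysis replaces the mean squared gradient norm by the square of the mean norm, so the gain is largest when the examples are very unequal.

Such problems are also the least suited to the theory. An example can be flat at one parameter and extremely steep at another, so probabilities go stale without warning. Recomputing them takes $n$ gradients, which may cancel the gain, as [1] points out. Cheaper schemes that learn the probabilities pay polynomially for a uniform bound on all gradients [7, 8]. For exponential losses, high powers or penalized constraints, that bound says almost nothing about the losses near the solution.

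For a single convex function, the normalized subgradient method avoids this problem: its error depends only on how the function grows near the optimum [10]. On a finite sum, however, it needs $\epsilon^{-2}$ full passes, and normalizing stochastic gradients instead introduces bias.

We show that adaptive probabilities give a local guarantee of this kind at the cost of SGD plus $\tilde O(\epsilon^{-2/3})$ passes, and that this many passes are necessary. To our knowledge, no earlier subgradient method achieved it for arbitrary convex losses with fewer than order $\epsilon^{-2}$ passes. The main idea is to let each example certify its loss at its own point, which we call a witness. The sampling probabilities keep all witnesses near the averaged iterate, and restarts then shrink the remaining distance geometrically.

## 2 Adaptive Gradient Methods

**Notation.** We write $\mathbb E_n$ for the average over $i\in[n]$, $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$ on $\mathbb R^d$, and $\|x\|_H=\sqrt{x^\top Hx}$. Squares, roots and quotients of vectors are taken by coordinate.

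Let $q\ge2$, $\nu=q/(q-1)$ and $\Psi(S)=\frac1\nu\|S\|_*^\nu$. The norm is *$(q,\kappa)$-regular* if $\Psi$ has a gradient $J$ and
$$\Psi(S+s)\le\Psi(S)+\langle s,J(S)\rangle+\kappa\Psi(s)\qquad\text{for all }S,s.\tag{1}$$
Then $\kappa\ge1$ and $\|J(S)\|=\|S\|_*^{\nu-1}$. Every norm $\|\cdot\|_H$ is $(2,1)$-regular, with $J(S)=H^{-1}S$. The $\ell_q$ norm is $(q,2)$-regular. For $1<a\le2$, the $\ell_a$ and Schatten-$a$ norms are $(2,\frac1{a-1})$-regular [21]. Up to a constant distortion, this covers $\ell_1$ with $\kappa=O(\log d)$.

**Stochastic Optimization Framework.** The objective is $f=\mathbb E_n f_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is convex. A query $(i,\theta)$ returns $g_i(\theta)\in\partial f_i(\theta)$, from a fixed measurable selection. Our benchmark is
$$f^\rho(\theta)=\mathbb E_n\Big[\max_{\|\theta'-\theta\|\le\rho}f_i(\theta')\Big],$$
the per-example sharpness-aware loss of [20]. It depends only on the losses within distance $\rho$ of $\theta$.

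The algorithm receives a radius $D$, accuracies $\epsilon\in(0,1]$ and $\delta>0$, and a failure probability $\beta\in(0,\frac12]$. It also receives any bound $G$, however crude, on the dual norms of all subgradients on $\{\|\theta\|\le15D\}$. For fixed $q$, the notation $\tilde O$ hides factors polynomial in $\kappa$ and in $\log(n/(\epsilon\beta)+GD/\delta)$. In Theorem 3 it also hides powers of $\log d$.

**Adaptive Probabilities Methods.** Fixed importance sampling uses given Lipschitz or smoothness constants [4, 5], and safe sampling uses given bounds on the current gradients [6]. Bandit methods learn the distribution [7, 8]. For instance, [8] has regret $\tilde O(G^2n^{1/3}T^{2/3})$ in the cumulative second moment over $T$ steps. For globally smooth, strongly convex problems, [9] obtains an asymptotic error governed by the mean gradient norm at the optimum.

Reweighting is also used to minimize the largest of $n$ uniformly Lipschitz losses [13]. There the complexity is $\tilde\Theta(\epsilon^{-2}+n\epsilon^{-2/3})$ [14, 15], with extensions in [16]. Those optimal algorithms need the common Lipschitz constant to keep their probabilities valid inside a ball.

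**Adaptive Moments Methods.** AdaGrad [2] competes with the best diagonal preconditioner for the gradients along its trajectory. Normalization gives local guarantees for exact subgradients [10, 11], while the stochastic result of [11] assumes a global growth bound on second moments. Stochastic proximal methods are stable under conditions at the optimum alone [12], but need a stronger oracle. Recent work treats finite sums under generalized smoothness [24].

**Double Adaptive Methods.** DASGrad [1] measures gradient norms in the metric of the current preconditioner and refreshes the probabilities at a fixed period. Its analysis assumes exact probabilities at every step. A bandit version appears in [17]. Both assume bounded gradients.

## 3 Convergence Analysis

The algorithms are given in Section 4 and the proofs in the Appendix.

### 3.1 Convergence of Adaptive Probabilities Methods

**Theorem 1.** *Let the norm be $(q,\kappa)$-regular and the losses convex. Algorithm 1, with Algorithm 2 as its stage, makes*
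$$\tilde O\big(\epsilon^{-q}+n\,\epsilon^{-q/(q+1)}\big)$$
*queries in expectation. With probability at least $1-\beta$, its output satisfies*
$$f(\hat\theta)\le\min_{\|\theta\|\le D}f^{\epsilon D}(\theta)+\delta .$$

**Corollary 1.1.** *Let $\|\theta^*\|\le D$, and let $G_i^*$ be the Lipschitz constant of $f_i$ on the ball of radius $\epsilon D$ around $\theta^*$. With probability at least $1-\beta$,*
$$f(\hat\theta)-f(\theta^*)\le\epsilon D\,\mathbb E_n[G_i^*]+\delta .$$
*If $\nabla f_i$ is $L_i$-Lipschitz on that ball, the right side can be replaced by*
$$\epsilon D\,\mathbb E_n\|\nabla f_i(\theta^*)\|_*+\tfrac12\epsilon^2D^2\,\mathbb E_n[L_i]+\delta .$$

In the Euclidean case, a budget of $T$ queries gives $\epsilon=\tilde O(T^{-1/2}+(n/T)^{3/2})$. Once $T\ge n^{3/2}$, this is the usual rate of SGD, with the noise level of optimal importance sampling at the solution.

**Corollary 1.2.** *Let $c_1,\dots,c_k$ be convex constraints that also obey the bound $G$, and whose queries return a sign and a subgradient. Suppose $\|\theta\|\le D$ and every $c_j$ is nonpositive within distance $\epsilon D$ of $\theta$. Then $\tilde O(\epsilon^{-q}+(n+k)\epsilon^{-q/(q+1)})$ expected queries give, with probability at least $1-\beta$,*
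$$f(\hat\theta)\le f^{\epsilon D}(\theta)+\delta,\qquad\max_jc_j(\hat\theta)\le\delta .$$

No normalization of the constraints or bound on multipliers is needed. Applying the corollary to the constraints $f_i\le b$ and bisecting on $b$ recovers the optimal bound of [15] for the largest loss, now in every regular norm.

### 3.2 Optimality of the Convergence Rate

**Theorem 2.** *For each $q\ge2$ there is $C_q>0$ with the following property. Let $n\ge1$, $0<\epsilon\le\frac13$ and $U\ge1$, and use the $\ell_q$ norm in a large enough dimension. Consider a randomized algorithm that observes values and subgradients, keeps its queries and output within norm $U$, and makes at most*
$$C_q\big(\epsilon^{-q}+n\epsilon^{-q/(q+1)}\big)$$
*queries. There are nonnegative convex losses, whose global Lipschitz constants average at most $1$, such that $\min_{\|\theta\|\le1}f^\epsilon(\theta)=0$ but $f(\hat\theta)>\epsilon/4$ with probability more than $\frac13$.*

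These instances have $G\le n$, and Markov's inequality transfers the bound to expected query counts. Theorem 1 and Corollary 1.1 are therefore optimal up to logarithms.

### 3.3 Convergence of Double Adaptive Methods

We now use the $\ell_\infty$ radius, as in [1], and let the algorithm learn the preconditioner as well. Here $G$ bounds $\ell_1$ norms.

**Theorem 3.** *Let the losses be convex. Algorithm 1, with Algorithm 3 as its stage, makes $\tilde O(\epsilon^{-3}+n\epsilon^{-1})$ queries in expectation. For each $\theta$ with $\|\theta\|_\infty\le D$ and each diagonal $H\succ0$ of trace $1$, with probability at least $1-\beta$,*
$$f(\hat\theta)\le\mathbb E_n\Big[\max_{\|\theta'-\theta\|_H\le\epsilon D}f_i(\theta')\Big]+\delta .$$

The excess loss is thus at most $\delta+\epsilon D\,\mathbb E_n\sup\|g_i\|_{H^{-1}}$ for the best $H$, with the supremum taken over this neighborhood of the optimum. This is the local counterpart of the quantity that DASGrad targets with $n\epsilon^{-2}$ queries.

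## 4 Implementation of the Adaptive Methods

Both methods call a stage repeatedly on shrinking balls. Set
$$N=\lceil\log_2(2+GD/\delta)\rceil,\quad\beta_0=\frac\beta N,\quad\delta_0=\min\Big\{\frac12,\frac\delta{15GD}\Big\},\quad\Lambda=20+22\log\frac2{\beta_0}.$$

> **Algorithm 1: Restarts**
>
> Start with $\theta_0=0$ and $D_0=D$. For $s=0,\dots,N-1$:
> 1. Set $R_s=2^{-s}D_s$ and $\gamma=\epsilon D/(2D_s)$.
> 2. Run a stage with parameter $\gamma$ on the losses $x\mapsto f_i(\theta_s+R_sx)/(GR_s)$, obtaining $\bar x$.
> 3. Set $\theta_{s+1}=\theta_s+R_s\bar x$ and $D_{s+1}=D_s+2R_s$.
>
> Return $\hat\theta=\theta_N$.

A stage keeps a clock $t$, started at $1/n$, and a rate $\lambda_i$ for each example. To *draw*, it advances the clock by an exponential time of rate $\sum_i\lambda_i$ and picks $i$ with probability proportional to $\lambda_i$. The importance weight is $1/\lambda_i$. The rates depend on $\hat t=2^{\lfloor\log_2t\rfloor}$, and the wait is resampled whenever $\hat t$ changes. A segment tree supports each draw in time $O(\log n)$.

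Every stage halts at time $\Lambda/\delta_0$ unless it has stopped earlier. It returns the time average $\bar x=\frac1t\int_0^tz(s)\,ds$ of its iterate, with $z=0$ before time $1/n$. Each example stores a fallback subgradient $\bar g_i$ and a count $M_i$ of clipped steps.

For the first stage algorithm, let $\sigma=(\eta/(4\kappa^2))^{q-1}$, where $\eta$ is the largest power of two such that
$$9\kappa\eta\,\log\big(2n(2+\Lambda\sigma^{-\nu})/\beta_0\big)\le\gamma.\tag{2}$$
Set $K=\lfloor\eta^{-q/(q+1)}\rfloor$ and $r=K\eta$. Then $1/\eta=\tilde O(1/\gamma)$ and $\frac12\eta^{1/(q+1)}\le r\le1$.

> **Algorithm 2: Adaptive probabilities stage**
>
> Start with $A=0$ and all $M_i=0$. Repeat the following *epoch*.
> 1. Set $a=-J(A)/\max\{1,\|J(A)\|\}$ and $\Sigma=0$. Query $\bar g_i=g_i(a)$ for all $i$.
> 2. While $z=a-2\kappa J(\Sigma)$ satisfies $\|z-a\|\le r$:
>    - Draw $i$ with rates $\lambda_i=\max\{(K+M_i)/\hat t,\ \|\bar g_i\|_*/(2\sigma)\}$.
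>    - Compute $(S,m)=\mathrm{Visit}(i)$. Add $S$ to $\Sigma$ and $m$ to $M_i$.
>    - Replace $\bar g_i$ by $g_i(z)$, the first subgradient of the visit, if that has smaller norm.
> 3. Add $\Sigma$ to $A$.
>
> Stop as soon as $\sigma^\nu\sum_iM_i\ge\Lambda$, or the sum of $\Psi(\Sigma)$ over completed epochs reaches $\Lambda$.
>
> **Visit$(i)$.** Start with $S=0$, $m=0$ and $w=1/\lambda_i$. While $w>0$ and $m<K$:
> - Query $g=g_i(z-4\kappa^2J(S))$.
> - If $w\|g\|_*\le\sigma$, set $w'=w$. Otherwise set $w'=\sigma/\|g\|_*$ and increase $m$ by one.
> - Add $w'g$ to $S$ and subtract $w'$ from $w$.
>
> Return $(S+w\bar g_i,\ m)$.

Splitting a large weight into small steps follows [18]. Each of the three levels is a form of dual averaging [25], and the slower outer levels resemble Lookahead [19]. Raising the rates of troublesome examples is in the spirit of [13].

The exponent has a simple explanation. An example drawn about $K$ times can be steep, unnoticed, for about a $1/K$ fraction of the time. Its fallback point is always within distance $O(r)$, so this moves its witness by only $O(r/K)$. There are $\tilde O(r^{-q})$ epochs. Balancing $K=r^{-q}$ with $r/K=\epsilon$ gives $K=\epsilon^{-q/(q+1)}$.

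For the double adaptive stage, set instead
$$\sigma=\frac{\gamma^2}{96\Lambda^2\log(3d)},\qquad K=\frac8\gamma\log\frac{2n(1+2/\sigma)}{\beta_0}.$$
Given AdaGrad's accumulator $v$, the *price* of a vector is $\pi(S)=\|\sqrt{v^2+S^2}\|_1-\|v\|_1$.

> **Algorithm 3: Double adaptive stage**
>
> Start with $z=0$, $v=(1/d,\dots,1/d)$, all $M_i=0$ and $\bar g_i=g_i(0)$. Repeat:
> 1. Draw $i$ with rates $\lambda_i=\max\{K(1+M_i)/\hat t,\ \|\bar g_i\|_1/\sigma\}$, and query $g=g_i(z)$.
> 2. Take the largest $w\in[0,1/\lambda_i]$ with $\pi(wg)\le2\sigma$. Set $m=1$ if $w<1/\lambda_i$ and $m=0$ otherwise. Add $m$ to $M_i$.
> 3. Set $S=wg+(1/\lambda_i-w)\bar g_i$, then $v\leftarrow\sqrt{v^2+S^2}$, then $z\leftarrow\Pi_{[-1,1]^d}(z-S/v)$.
> 4. Replace $\bar g_i$ by $g$ if $\|g\|_1<\|\bar g_i\|_1$.
>
> Stop as soon as $\|v\|_1\ge2$, or the sum of $\|S\|_1$ over all steps reaches $2\Lambda/\gamma$.

## 5 Algorithm Comparison

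In the Euclidean norm, each method below reaches excess loss of order $\epsilon D\,\Gamma$. The symbol $\sup$ ranges over the whole parameter space, and $\sup^*$ over the ball of radius $\epsilon D$ around the optimum.

| Method | $\Gamma$ | Queries, up to logarithms |
|---|---|---|
| Uniform SGD | $\sup(\mathbb E_n\lVert g_i\rVert^2)^{1/2}$ | $\epsilon^{-2}$ |
| Importance sampling with given constants [4] | $\mathbb E_n\sup\lVert g_i\rVert$ | $\epsilon^{-2}$ |
| Exact adaptive probabilities [1] | $\sup\mathbb E_n\lVert g_i\rVert$ | $n\epsilon^{-2}$ |
| Normalized full subgradients [10] | $\sup^*\lVert\mathbb E_ng_i\rVert$ | $n\epsilon^{-2}$ |
| Theorem 1 | $\mathbb E_n\sup^*\lVert g_i\rVert$ | $\epsilon^{-2}+n\epsilon^{-2/3}$ |

Our $\Gamma$ never exceeds that of the second row. For differentiable losses it tends to $\mathbb E_n\|\nabla f_i(\theta^*)\|$ as $\epsilon\to0$, which is at most each of the first three. In general it is incomparable with the first and third, because the supremum and the average are taken in a different order.

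The difference can be exponential. For $f_i(\theta)=\exp(-\langle x_i,\theta\rangle)$ with $\|x_i\|\le1$, the first three values of $\Gamma$ can be of order $e^D$. Since $f^\rho\le e^\rho f$, Theorem 1 gives a multiplicative approximation, up to $\delta$, at a cost polynomial in $D$.

## 6 Discussion

**Refresh frequency.** In the Euclidean case, Algorithm 2 recomputes all gradient norms only $\tilde O(\epsilon^{-2/3})$ times. A refresh is triggered by the distance traveled, which replaces the tuned period of [1].

**Distribution matching.** Reweighting toward a target distribution multiplies each loss by a density ratio. Theorem 1 then gives an error governed by the local gradients averaged under the target. The size of the ratios enters the query count only logarithmically.

**Limitations.** We have not optimized the logarithmic factors, and the methods store one vector per example. All results require convexity. Theorem 1 is tight, but we do not know whether an unknown preconditioner forces the larger exponents of Theorem 3.

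## 7 Conclusion

Adaptive probabilities make the convergence of stochastic subgradient methods depend on the average behavior of the examples near the solution, and only logarithmically on their behavior elsewhere. We determined the query complexity of this guarantee, up to logarithms, in Euclidean and $\ell_q$ geometry. We also showed that the guarantee survives when the diagonal preconditioner is learned.

## References

[1] K. Gutierrez, J. Li, C. Challu, A. Dubrawski. Double adaptive stochastic gradient optimization. arXiv:1811.02525, 2018.

[2] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

[3] D. Kingma, J. Ba. Adam: a method for stochastic optimization. ICLR, 2015.

[4] P. Zhao, T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. ICML, 2015.

[5] D. Needell, N. Srebro, R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. NeurIPS, 2014.

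[6] S. Stich, A. Raj, M. Jaggi. Safe adaptive importance sampling. NeurIPS, 2017.

[7] H. Namkoong, A. Sinha, S. Yadlowsky, J. Duchi. Adaptive sampling probabilities for non-smooth optimization. ICML, 2017.

[8] Z. Borsos, A. Krause, K. Levy. Online variance reduction for stochastic optimization. COLT, 2018.

[9] A. El Hanchi, D. Stephens, C. Maddison. Stochastic reweighted gradient descent. ICML, 2022.

[10] Y. Nesterov. *Introductory Lectures on Convex Optimization*, Section 3.2. Kluwer, 2004.

[11] B. Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. SIAM J. Optim., 2019.

[12] H. Asi, J. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. SIAM J. Optim., 2019.

[13] S. Shalev-Shwartz, Y. Wexler. Minimizing the maximal loss: how and why. ICML, 2016.

[14] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. COLT, 2021.

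[15] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.

[16] Y. Carmon, D. Hausler. Distributionally robust optimization via ball oracle acceleration. NeurIPS, 2022.

[17] R. Liu, T. Wu, B. Mozafari. Adam with bandit sampling for deep learning. NeurIPS, 2020.

[18] N. Karampatziakis, J. Langford. Online importance weight aware updates. UAI, 2011.

[19] M. Zhang, J. Lucas, G. Hinton, J. Ba. Lookahead optimizer: k steps forward, 1 step back. NeurIPS, 2019.

[20] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[21] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.

[22] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[23] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. COLT, 2019.

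[24] M. Rudomanov, I. Fomin, A. Gasnikov, F. Stonyakin. Descending Everest, Part II: oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions. arXiv:2611.04171, 2026.

[25] Y. Nesterov. Primal-dual subgradient methods for convex problems. Math. Program., 2009.

## Appendix

### A PROOF OF THEOREM 1

Let $\|\cdot\|_\circ\le\|\cdot\|$ be the norm that measures perturbations. It equals $\|\cdot\|$ here, and is $\|\cdot\|_H\le\|\cdot\|_\infty$ in Appendix D.

Consider losses whose subgradients have dual norm at most $1$ on $\{\|x\|\le3\}$. Call a stage *correct* if, on such losses, it queries only that ball, returns $\|\bar x\|\le2$, and has the following property. Fix $u$ with $\|u\|\le1$ and put $b_i=\max_{\|y-u\|_\circ\le\gamma}f_i(y)$. Then, with probability at least $1-\beta_0$, there are witnesses $\bar y_i$ with
$$\max_i\|\bar y_i-\bar x\|\le\frac\gamma2,\qquad\sum_if_i(\bar y_i)\le\sum_ib_i+\delta_0.\tag{3}$$

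**Lemma 1.** *Suppose the stage is correct. Fix $\|\theta\|\le D$, and put $\rho=\epsilon D$ and $B_i=\max_{\|\theta'-\theta\|_\circ\le\rho}f_i(\theta')$. Then Algorithm 1 always uses $\gamma\ge\epsilon/30$ and returns $\|\hat\theta\|\le14D$. With probability at least $1-\beta$, $f(\hat\theta)\le\mathbb E_nB_i+\delta$.*

*Proof.* We have $D_s\le D\prod_{k\ge0}(1+2^{1-k})<15D$, so $\gamma\ge\epsilon/30$ and $\sum_sR_s\le7D$. By induction $\|\theta_s\|\le D_s-D$. Stage $s$ works within norm $D_s-D+3R_s\le D_{s+2}-D<14D$, so its rescaled losses satisfy the subgradient bound.

We claim that after $s\ge1$ successful stages there are points $y_i$ with
$$\|y_i-\theta_s\|\le2^{-s-1}\rho,\qquad\sum_if_i(y_i)\le\sum_iB_i+G\delta_0\sum_{k<s}R_k .$$
At stage $s\ge0$, put $\tau=2^{-s}$ and $u=(1-\tau)\theta_s+\tau\theta$, so that $\|u-\theta_s\|\le R_s$. For $s=0$ take $y_i=0$, which will receive weight zero.

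Let $\|y-u\|_\circ\le\gamma R_s=\tau\rho/2$, and write $y=(1-\tau)y_i+\tau\theta'$. Then
$$\tau(\theta'-\theta)=(y-u)-(1-\tau)(y_i-\theta_s),$$
so $\|\theta'-\theta\|_\circ\le\rho$. Convexity gives $f_i(y)\le(1-\tau)f_i(y_i)+\tau B_i$. Applying (3), conditionally on the earlier stages, proves the claim for $s+1$.

All stages succeed with probability at least $1-\beta$. In that case
$$f(\theta_N)\le\mathbb E_nB_i+7GD\delta_0+2^{-N-1}G\rho\le\mathbb E_nB_i+\delta.\qquad\square$$

From now on we work inside one stage, with $u$ fixed, and $t$ denotes the time at which it stops. For each example $i$ and time $s$, let $S_i(s)$ and $m_i(s)$ be the outcome *if $i$ were drawn at time $s$*. These quantities are determined by the history before $s$, although the algorithm does not compute them. We set $m_i(s)=0$ for $s<1/n$. The rates are bounded until the stage stops, so there are finitely many draws almost surely.

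**Lemma 2.** *Let $\xi_i(s)$ be bounded and determined by the history before $s$. With probability at least $1-\beta'$,*
$$\int_{1/n}^t\sum_i\lambda_i(s)\big(1-e^{-\xi_i(s)}\big)\,ds\le\sum_{\text{draws }(i,s)}\xi_i(s)+\log\frac1{\beta'}.$$

*Proof.* Consider the exponential of the running integral minus the running sum. Between draws it grows at relative rate $\sum_i\lambda_i(1-e^{-\xi_i})$. At rate $\lambda_i$ it makes a relative jump of $e^{-\xi_i}-1$. It is therefore a nonnegative local martingale started at $1$. Apply optional stopping and Markov's inequality. $\square$

**Lemma 3.** *Suppose that always $0\le m_i(s)\le K_0$ and $\lambda_i(s)\ge B(K_0+M_i)/s$. With probability at least $1-\beta_0/2$, the final counts satisfy, for all $i$,*
$$\frac1t\int_0^tm_i(s)\,ds\le\frac2B\log\frac{2n(1+M_i/K_0)}{\beta_0}.$$

*Proof.* Fix $i$ and let $x=m_i/(K_0+M_i)\in[0,1]$, using the current count. Apply Lemma 2 with $\xi_i=\log(1+x)$, all other $\xi_j=0$, and $\beta'=\beta_0/(2n)$. The sum over draws telescopes to $\log(1+M_i/K_0)$. The integrand is $\lambda_ix/(1+x)\ge Bm_i(s)/(2t)$. Take a union bound over $i$. $\square$

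**Lemma 4.** *Let $S_0=0$ and $S_k=S_{k-1}+s_k$, with final sum $S$. If $x_k=x-\alpha J(S_{k-1})$ with $\alpha>0$, then*
$$\sum_k\langle s_k,x_k-u\rangle\le\langle S,x-u\rangle-\alpha\Psi(S)+\alpha\kappa\sum_k\Psi(s_k).\tag{4}$$
*If instead $x_k=-J(S_{k-1})/\max\{1,\|J(S_{k-1})\|\}$, then*
$$\sum_k\langle s_k,x_k-u\rangle\le1+\kappa\sum_k\Psi(s_k).\tag{5}$$

*Proof.* Summing (1) gives (4).

For (5), let $\phi(v)=v$ for $v\le1/\nu$, and $\phi(v)=(\nu v)^{1/\nu}-1/q$ otherwise. This function is concave and increasing, with $\phi'(\Psi(S))=1/\max\{1,\|J(S)\|\}\le1$. Hence (1) gives
$$\phi(\Psi(S_k))\le\phi(\Psi(S_{k-1}))-\langle s_k,x_k\rangle+\kappa\Psi(s_k).$$
Sum over $k$, and use $\phi(\Psi(S))\ge\|S\|_*-1\ge-\langle S,u\rangle-1$. $\square$

We will also use the definition of $b_i$ as follows. For $g\in\partial f_i(x)$, maximizing the tangent at $x$ over the ball around $u$ gives
$$f_i(x)-b_i\le\langle g,x-u\rangle-\gamma\|g\|_{\circ,*}.\tag{6}$$

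**Lemma 5.** *Consider any actual or potential visit to $i$ in Algorithm 2, with outcome $(S,m)$. Put*
$$Q=2\kappa^2\big(\Psi(S)+\sigma^\nu m\big),\qquad X=\langle S,z-u\rangle-Q.$$
*Then $|X|\le5$ and $X^2\le22Q$. Moreover, the visit determines a point $y$ with*
$$\|y-z\|\le2\eta m,\qquad f_i(y)-b_i\le\lambda_i(X-Q).$$

*Proof.* Let $s_k$ be the vectors added to $S$, including the fallback term $w\bar g_i$ when $w>0$ at the end. Put $x_k=z-4\kappa^2J(S_{k-1})$ and $L=\sum_k\|s_k\|_*\ge m\sigma$.

Each queried term has norm at most $\sigma$. The fallback term has norm at most $2\sigma$ by the choice of $\lambda_i$, and occurs only if $m=K$. Since $4\kappa^2\sigma^{\nu-1}=\eta$,
$$\|x_k-z\|\le\eta m^{\nu-1}\le\eta m\le r .$$
The point at which $\bar g_i$ was queried lies within $r$ of $a$. It is therefore within $2r$ of $z$ and within $3r$ of each $x_k$.

Let $y$ be the average of the points at which these subgradients were queried, weighted by their coefficients in $S$. The coefficients sum to $1/\lambda_i$, and $\|y-z\|\le2\eta m$.

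Apply Jensen's inequality and (6). Replacing the fallback point by its $x_k$ costs at most $6r\sigma\le6\eta L$. Thus
$$\frac{f_i(y)-b_i}{\lambda_i}\le\sum_k\langle s_k,x_k-u\rangle-(\gamma-6\eta)L .$$
Now use (4) with $\alpha=4\kappa^2$, noting that $4\kappa^3\Psi(s_k)\le2\kappa\eta\|s_k\|_*$. By (2), $\gamma\ge9\kappa\eta$. The right side is therefore at most
$$\langle S,z-u\rangle-4\kappa^2\Psi(S)-\eta\sigma m=X-Q .$$

Finally, $\sigma\le\eta/4$ and $\|S\|_*\le3K\sigma\le1$. So $\|S\|_*^2\le Q\le5\eta\sigma K^2\le2$. Since $\|z-u\|\le3$, we get $|X|\le5$ and $X^2\le18\|S\|_*^2+2Q^2\le22Q$. $\square$

**Correctness of Algorithm 2.** We have $\|a\|\le1$ and $\|z\|\le2$, and all queries have norm at most $3$. Let $y_i(s)$ be the point of Lemma 5, with $y_i(s)=0$ before time $1/n$. Define the witnesses
$$\bar y_i=\frac1t\int_0^ty_i(s)\,ds .$$

Write $M=\sum_iM_i$, so that $M\le\Lambda\sigma^{-\nu}+K$. Apply Lemma 3 with $B=1$ and $K_0=K$. With probability at least $1-\beta_0/2$, for all $i$,
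$$\|\bar y_i-\bar x\|\le4\eta\log\big(2n(2+\Lambda\sigma^{-\nu})/\beta_0\big)\le\gamma/2 .$$

Next apply Lemma 2 with $\xi_i=X_i/22$ and $\beta'=\beta_0/2$. For $|X|\le22$ we have $22(1-e^{-X/22})\ge X-X^2/22$, which here is at least $X-Q$. The interval $[0,1/n]$ contributes at most $1$, because $f_i(0)-b_i\le1$. By Jensen's inequality, with probability at least $1-\beta_0/2$,
$$t\sum_i\big(f_i(\bar y_i)-b_i\big)\le1+22\log\frac2{\beta_0}+\sum_{\text{draws}}X.\tag{7}$$

Within an epoch, including the unfinished last one, (4) with $\alpha=2\kappa$ gives
$$\sum_{\text{draws}}\big[\langle S,z-u\rangle-2\kappa^2\Psi(S)\big]\le\langle\Sigma,a-u\rangle-2\kappa\Psi(\Sigma).$$
Sum over epochs and apply (5) to the vectors $\Sigma$. Then (7) yields
$$t\sum_i\big(f_i(\bar y_i)-b_i\big)\le\Lambda-\sum_{\text{epochs}}\Psi(\Sigma)-\sigma^\nu M .$$
Under either stopping rule of Algorithm 2, the right side is nonpositive. Otherwise $t=\Lambda/\delta_0$. In every case (3) holds.

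**Number of queries.** A completed epoch has $\Psi(\Sigma)\ge\frac12(r/(2\kappa))^q$. The number of epochs is therefore
$$E\le1+2\Lambda(2\kappa/r)^q=\tilde O(\gamma^{-q/(q+1)}).$$
A visit makes at most $m+1$ queries. So the total is at most $nE+M$ plus the number of draws. Draws are of three kinds.

- The first term attains the maximum in $\lambda_i$. Integrating the rates, the expected number of these draws is at most $2(nK+\Lambda\sigma^{-\nu}+K)\log(n\Lambda/\delta_0)$.
- The second term is larger and $m\ge1$. There are at most $M$ of these.
- The second term is larger and $m=0$. Then $\|g_i(z)\|_*\le\sigma\lambda_i=\|\bar g_i\|_*/2$, so the fallback norm is at least halved. That norm starts each epoch at most $1$, and it exceeds $2\sigma\delta_0/\Lambda$ before such a draw. There are at most $nE\log_2(\Lambda/(\sigma\delta_0))$ of these.

Since $\sigma^{-\nu}=(4\kappa^2/\eta)^q$, a stage makes $\tilde O(\gamma^{-q}+n\gamma^{-q/(q+1)})$ expected queries. Lemma 1, applied at a minimizer of $f^{\epsilon D}$ over $\|\theta\|\le D$, completes the proof. $\blacksquare$

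### B PROOF OF COROLLARIES 1.1 AND 1.2

Put $\rho=\epsilon D$. On the ball of radius $\rho$ around $\theta^*$, the loss $f_i$ exceeds $f_i(\theta^*)$ by at most $\rho G_i^*$. In the smooth case it does so by at most $\rho\|\nabla f_i(\theta^*)\|_*+\frac12L_i\rho^2$. This proves Corollary 1.1.

For Corollary 1.2, add the losses $P(c_j)_+$ with $P=n(1+16GD/\delta)$. Apply Theorem 1 to all $n+k$ losses, with gradient bound $PG$ and additive accuracy $n\delta/(n+k)$. The new losses vanish within distance $\rho$ of $\theta$, so
$$nf(\hat\theta)+P\sum_j\big(c_j(\hat\theta)\big)_+\le nf^\rho(\theta)+n\delta .$$
Both claims follow, because $\|\hat\theta\|\le14D$ implies $f^\rho(\theta)-f(\hat\theta)\le16GD$. $\blacksquare$

### C PROOF OF THEOREM 2

We use the classical instance of [22] and adapt the hidden chain of [14]. Random sign vectors hide the directions, as in [23]. The instances are random, so we may fix the algorithm's randomness.

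Split the coordinates into $k$ blocks of size $B$. Let $v_j$ have independent uniform entries $\pm B^{-1/\nu}$ on block $j$ and zeros elsewhere. Write $x_j=\langle v_j,\theta\rangle$. Then $\|v_j\|_\nu=1$, and every $x\in\mathbb R^k$ is attained by some $\theta$ with $\|\theta\|_q=\|x\|_q$.

Put $\zeta=\epsilon/(12k)$. If $\|\theta\|_q\le U$ and $\theta$ is independent of $v_j$, Hoeffding's inequality gives
$$\Pr(|x_j|>\zeta)\le2\exp\big(-B\zeta^2/(2U^2)\big).$$
For an algorithm with $T$ queries, choose $B$ so large that $k(T+1)$ times this bound is at most $\frac1{20}$.

**The first term.** Let $k=\lfloor(2\epsilon)^{-q}\rfloor$, and let every loss equal
$$\max\Big\{0,\ \max_{j\le k}(\epsilon-x_j-3j\zeta)\Big\}.$$
The point with all $x_j=2\epsilon$ has norm at most $1$, and $f^\epsilon$ vanishes there.

Suppose $T<k$. Simulate the algorithm, answering its $s$th query with only the pieces $j\le s$. That query is independent of $v_j$ for $j\ge s$, and the output is independent of $v_k$. With probability at least $\frac{19}{20}$, all the corresponding $|x_j|$ are at most $\zeta$. The omitted pieces are then strictly inactive, so the simulation equals the true run. The output has loss at least $\epsilon-(3k+1)\zeta>\epsilon/4$.

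**The second term.** Let $k=\lfloor(3\epsilon)^{-q/(q+1)}\rfloor$, and define the links
$$h_1=(k\epsilon-x_1)_+,\qquad h_j=(x_{j-1}-x_j-3\zeta)_+\quad(2\le j\le k).$$
Draw independent uniform indices $I_1,\dots,I_k\in[n]$ and set $f_i=\frac n{2k}\sum_{j:I_j=i}h_j$. The Lipschitz constants average at most $1$.

The point $x_j=(k+2j)\epsilon$ has norm at most $3\epsilon k^{1+1/q}\le1$, and all links vanish within distance $\epsilon$ of it. On the other hand, if $|x_k|\le\zeta$, telescoping gives
$$f\ge\frac{k\epsilon-3k\zeta}{2k}>\frac\epsilon4 .$$

Simulate the algorithm with a level $\ell$, initially $0$. While $\ell<k$, a query to $I_{\ell+1}$ first raises $\ell$ by one. Every query is answered using only the links up to the current level.

A query or output chosen at level $\ell$ is independent of $v_j$ for $j>\ell$. With probability at least $\frac{19}{20}$, all these $|x_j|$ are at most $\zeta$. Links beyond $\ell+1$ then vanish near the query, so the simulation equals the true run.

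When level $\ell$ is reached, $I_{\ell+1}$ is uniform and independent of the transcript. The level is therefore completed within $n/2$ queries with probability at most $\frac12$. If $T\le nk/16$, reaching level $k$ requires at least $7k/8$ such quick levels. By Markov's inequality this has probability at most $\frac47$. Hence $f(\hat\theta)>\epsilon/4$ with probability at least $\frac37-\frac1{20}>\frac13$.

For small enough $C_q$, one of the two constructions applies. $\blacksquare$

### D PROOF OF THEOREM 3

Fix $H=\operatorname{diag}(h)$ of trace $1$. By Lemma 1, it suffices to show that Algorithm 3 is correct for $\|\cdot\|_\circ=\|\cdot\|_H$ and makes $\tilde O(\gamma^{-3}+n/\gamma)$ expected queries. Its queries and output lie in $[-1,1]^d$.

**Size of the steps.** For an actual or potential step, write $v^+=\sqrt{v^2+S^2}$, $\Delta=v^+-v$ and $\pi=\pi(S)=\sum_j\Delta_j$. The price is $1$-Lipschitz in $\ell_1$, and the fallback term has $\ell_1$ norm at most $\sigma$. Hence
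$$\sigma m\le\pi\le3\sigma .$$
So $\|v^+\|_1\le3$ throughout, the prices of the actual steps sum to at most $2$, and $M=\sum_iM_i\le2/\sigma$. Since $S_j^2=\Delta_j(v_j^++v_j)$, the Cauchy–Schwarz inequality gives
$$\|S\|_1^2\le5\pi,\qquad\pi^2\le c\,\|S\|_{H^{-1}}^2,\quad\text{where }c=\sum_jh_j\frac{\Delta_j}{v_j^+}.\tag{8}$$

**Witnesses.** Let $y$ be the average of $z$ and the point where $\bar g_i$ was queried, with weights $w$ and $1/\lambda_i-w$. Then $\|y-z\|_\infty\le2m$. Define $\bar y_i$ by time averaging, as in Appendix A. Lemma 3 with $B=K$ and $K_0=1$ gives $\max_i\|\bar y_i-\bar x\|_\infty\le\gamma/2$, with probability at least $1-\beta_0/2$.

**Value of the witnesses.** Put
$$Y=\min\{1,\gamma\|S\|_{H^{-1}}\},\qquad X=\langle S,z-u\rangle+5\pi-Y/2 .$$
By (8), $X^2\le3(20\pi+25\pi^2+Y^2/4)\le63\pi+Y$. In particular $|X|\le22$.

Apply (6) to both terms of $S$. Replacing the fallback point by $z$ costs at most $2\sigma m\le2\pi$. Therefore
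$$\frac{f_i(y)-b_i}{\lambda_i}\le\langle S,z-u\rangle+2\pi-Y\le X-\frac{X^2}{22}.$$
Lemma 2 now gives (7) exactly as before.

The projected step from $z$ to $z^+$ satisfies the usual AdaGrad inequality [2]:
$$S_j(z_j-u_j)\le\frac{v_j^+}2\big[(z_j-u_j)^2-(z_j^+-u_j)^2\big]+\Delta_j .$$
Summing over steps and coordinates gives $\sum\langle S,z-u\rangle\le3\|v\|_1\le9$, where $v$ is the final accumulator. So (7) becomes
$$t\sum_i\big(f_i(\bar y_i)-b_i\big)\le\Lambda-\frac12\sum_{\text{draws}}Y .$$
This proves (3) if $t=\Lambda/\delta_0$. It remains to show that $\sum Y\ge2\Lambda$ under the two stopping rules.

Suppose $\sum\|S\|_1\ge2\Lambda/\gamma$. Since $H$ has trace $1$, we have $\|S\|_{H^{-1}}\ge\|S\|_1$. Also $\|S\|_1\le1$ by (8). Thus $Y\ge\gamma\|S\|_1$, and the claim follows.

Suppose instead that $\|v\|_1\ge2$, so that $\sum\pi\ge1$. Because $\Delta_j/v_j^+\le\log(v_j^+/v_j)$, the numbers $c$ in (8) sum to at most $\log(3d)$. The steps with $c\le2\pi\log(3d)$ therefore carry total price at least $\frac12$. For each of them, (8) and $\pi\le3\sigma$ give
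$$\gamma\|S\|_{H^{-1}}\ge\frac{\gamma\pi}{\sqrt{6\sigma\log(3d)}}=4\Lambda\pi .$$
Since $4\Lambda\pi\le1$, these steps have $Y\ge4\Lambda\pi$, and again $\sum Y\ge2\Lambda$. The stage is correct.

**Number of queries.** After the $n$ initial queries, each draw makes one query. The expected number of draws at which the first term attains the maximum in $\lambda_i$ is at most
$$2K(n+2/\sigma)\log(n\Lambda/\delta_0).$$
Every other draw is of one of three kinds.

- It has $m=1$. There are at most $2/\sigma$ of these.
- It at least halves $\|\bar g_i\|_1$, which starts at most $1$ and exceeds $\sigma\delta_0/\Lambda$ before the draw. There are at most $n\big(1+\log_2(\Lambda/(\sigma\delta_0))\big)$ of these.
- It has $m=0$ and $\|g\|_1>\|\bar g_i\|_1/2$, so that $\|S\|_1>\sigma/2$. The stopping rule allows at most $1+4\Lambda/(\gamma\sigma)$ of these.

Since $K=\tilde O(1/\gamma)$ and $1/\sigma=\tilde O(\gamma^{-2})$, the total is $\tilde O(\gamma^{-3}+n/\gamma)$. $\blacksquare$
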